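# THE LIMITS OF ZEROTH-ORDER BANDWIDTH SELECTION WITH THE RECTANGLE KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study univariate bandwidth selection from $N\ge n$ evaluations of the rectangle kernel on $n$ observations, each observation being queried in a single batch. For densities with four derivatives under a Cauchy envelope, the minimax relative error is of order $\max\{(nN)^{-2/9},n^{-8/17}\}$. Thus the rate $n^{-4/9}$, announced by Li et al. (2023) for bandwidth perturbation, is exactly the best possible with one evaluation per observation. Their tuning does not attain it, but a multilevel selector with common random numbers does. If the observations are queried independently, the best rate at this cost is $n^{-8/19}$. We obtain matching bounds for every known Hölder smoothness $s>2$. For $s>9/2$ and one evaluation per observation, we also find the best constant at positive densities. It is an optimal transport cost, and the transport plan determines how to perturb the bandwidth.

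## 1 INTRODUCTION

Kernel density estimation recovers an unknown density by averaging rescaled copies of a kernel centered at the observations. Its accuracy is governed by the bandwidth, whose asymptotically optimal value depends on the density $f$ through $\int(f'')^2$. Plug-in selectors estimate this integral.

When the whole sample is available, the limits of this approach are known. Hall and Marron (1987) analyze kernel estimators of the integral. Bickel and Ritov (1988) find the best exponent, which is $8/17$ for four derivatives. Hall and Marron (1991) give lower bounds for bandwidth selection, and Fan and Marron (1992) find the best constant in the root-$n$ regime.

Li et al. (2023) propose to save computation by using only zeroth-order information, that is, values of the kernel. Their algorithm draws a random bandwidth for each observation and regresses on the squared bandwidth. They announce a relative error of order $n^{-4/9}$ under four derivatives and leave the best rate for future work. This raises the question of how much accuracy a given number of kernel values can provide.

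In this paper, we answer the question for the rectangle kernel, their first example, whose value reports whether an observation lies in an interval. We assume known smoothness and a Cauchy envelope, and require all queries about one observation to be submitted together. We determine the minimax rate for every budget of at least $n$ evaluations. Sharing random locations among observations can improve the exponent, while adapting to earlier answers gives no further gain in rate. With one evaluation per observation and smoothness above $9/2$, we also determine the best constant.

The closest work concerns other information constraints. For $\int f^2$ under local differential privacy, Butucea et al. (2023) show that the root-$n$ regime begins at smoothness $3/4$ without interaction and at $1/2$ with it. Our thresholds for one evaluation per observation are $4+3/4$ and $4+1/2$. Shared randomness is also known to help in testing under communication constraints (Acharya et al. 2020; Szabó et al. 2023). Those procedures may encode arbitrary functions of the data. Here the faster rate is reached with single intervals and no interaction, and the bounds match even in the logarithmic factor at the threshold. Lau and Scarlett (2026) study interval queries for estimating a mean. To our knowledge, the optimal rates and constant for a quadratic functional under interval queries have not been determined before.

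Section 2 describes the model. Section 3 constructs the selectors, and Section 4 proves matching lower bounds. Section 5 derives the best constant, and Section 6 concludes.

## 2 SETTING AND MOTIVATION

Let $X_1,\ldots,X_n$ be i.i.d. with density $f$. Write $R(u)\triangleq\int u^2$ and $\theta(f)\triangleq R(f'')$. The asymptotically optimal bandwidth is

$$h_{\rm opt}=c_0\,(n\theta(f))^{-1/5},\tag{1}$$

where $c_0$ depends only on the second-order kernel of the final density estimate.

We first note that the rate $n^{-4/9}$ calls for a new construction. Equation (5) of Li et al. (2023) estimates $f''(x)$ by the least-squares slope of the kernel estimates $\hat f_{h_i}(x)$ on $h_i^2\sigma^2/2$, where $\sigma^2=\int x^2K(x)dx$. Substituting $R(\hat f'')$ into (1) gives their bandwidth $h_{\rm BP}$. The following example satisfies the hypotheses of their Theorems 1 and 2 and contradicts both conclusions.

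**Proposition 1** Let $K$ be the rectangle or Gaussian kernel, and let the derivatives of $f$ of orders $0,\ldots,4$ be bounded, continuous and integrable. Let $h_i=gZ_i$ with $g=n^{-2/9}$ and $Z_i$ i.i.d. uniform on $[1,2]$. Then $R(\hat f'')\to\infty$ and $h_{\rm BP}/h_{\rm opt}\to0$ in probability.

*Proof.* We have $\hat f''(x)=n^{-1}g^{-3}\sum_iA_n((x-X_i)/g)$, where $A_n(u)$ is the least-squares slope of $K(u/Z_i)/Z_i$ on $Z_i^2\sigma^2/2$. Almost surely $A_n$ converges in $L^2$ to a function $A$ with $\int u^2A=2$, so $R(A)>0$. Also $A_n$ is even, $\int A_n=0$, and $\int(1+u^2)|A_n|=O(1)$. Its Fourier transform is therefore $O(\omega^2)$.

Condition on the $Z_i$. The diagonal terms of $R(\hat f'')$ sum to $R(A_n)/(ng^5)=R(A_n)n^{1/9}$. The remaining U-statistic has mean $O(1)$ and variance $O(n^{-1}+n^{-2}g^{-9})=O(1)$. □

From now on $K=\frac12\mathbf 1_{[-1,1]}$. A *window* $(x,h)$ applied to $X_i$ returns $K((x-X_i)/h)$. A *design with budget $N$* visits $X_1,\ldots,X_n$ in order and submits a batch of $b_i\ge0$ windows for $X_i$, with $\sum_i b_i\le N$. A selector $\hat h$ is any function of the answers and of a random seed independent of the sample. We distinguish three nested classes of designs.

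- In a *sequential* design, each batch may depend on the seed and on the answers about earlier observations.
- In a *nonadaptive* design, the batches depend only on the seed. They may use common random numbers.
- In an *independent* design, the batches are nonadaptive and mutually independent. This includes all deterministic nonadaptive designs and all i.i.d. perturbations.

With the rectangle kernel and a fixed quadrature grid, equation (5) of Li et al. (2023) uses a nonadaptive design. The per-observation evaluations listed in their Algorithm 1 form an independent design.

Let $w(x)=1/(\pi(1+x^2))$. Fix $s>2$ and put $\ell=\lceil s\rceil-1$. The class $\mathcal F=\mathcal F_s(B)$ consists of the densities satisfying, for all $x$,

$$|f^{(k)}(x)|\le Bw(x)\quad(0\le k\le\ell),\qquad |f^{(\ell)}(x+u)-f^{(\ell)}(x)|\le Bw(x)|u|^{s-\ell}\quad(|u|\le1).$$

Every finite normal mixture belongs to such a class. We take $B$ large enough that the standard normal density $f_0$ lies in $\mathcal F_s(B/2)$. Constants $c,C>0$ depend only on $s$ and $B$, and $n$ is sufficiently large in terms of these.

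The risk of a selector is

$$\operatorname{Risk}(\hat h)\triangleq\sup_{f\in\mathcal F}\left(\mathbb E_f(\hat h/h_{\rm opt}-1)^2\right)^{1/2}.$$

By the Arzelà–Ascoli theorem and dominated convergence, $\mathcal F$ is compact in $L^1$ and $\theta$ is continuous on it. Hence $\theta$ takes values in an interval $[\theta_-,\theta_+]\subset(0,\infty)$. Through (1), a selector corresponds to an estimator $\hat\theta$. Projecting $\hat\theta$ onto this interval increases neither error, and afterwards $|\hat h/h_{\rm opt}-1|\asymp|\hat\theta-\theta|$. For rates it therefore suffices to study $\theta$.

For $N\ge n$, define

$$\begin{aligned}
r_{\rm full}&=n^{-1/2}+n^{-(4s-8)/(4s+1)},\\
r_{\rm com}&=r_{\rm full}+(nN)^{-(s-2)/(2s+1)}+\mathbf 1\{s=9/2\}\,N^{-1/2}\log n,\\
r_{\rm ind}&=r_{\rm full}+N^{-(4s-8)/(4s+3)}.
\end{aligned}$$

## 3 MULTILEVEL PLUG-IN SELECTOR

We write $\theta$ as a sum over scales of integrals of products of two small factors. We then sample each integral, allocating effort as in multilevel Monte Carlo (Giles 2008). The decomposition is a variant of the reproducing formula of Rychkov (1999).

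Let $\lambda$ be smooth, even and supported in $[-1/8,1/8]$, with integral one and vanishing moments of orders $1,\ldots,\ell$. Put $g_j=2^{-j}$ and $\lambda_j=\lambda(\cdot/g_j)/g_j$ for $j\ge0$, and put $\lambda_{-1}=0$. With $\varphi_j=\lambda_j*\lambda_j$, define

$$\begin{aligned}
\Phi_j&=3\varphi_j*\varphi_j-2\varphi_j*\varphi_j*\varphi_j,\\
L_j^\pm&=\lambda_j\pm\lambda_{j-1},\qquad L_j=L_j^+*L_j^-=\varphi_j-\varphi_{j-1},\\
M_j&=3(\varphi_j+\varphi_{j-1})-2(\varphi_j*\varphi_j+\varphi_j*\varphi_{j-1}+\varphi_{j-1}*\varphi_{j-1}).
\end{aligned}$$

Then $\Phi_j-\Phi_{j-1}=L_j*M_j$. Each $A\in\{L_j,L_j^-,M_j\}$ is even, is supported in $[-g_j,g_j]$, and satisfies $\|A^{(k)}\|_\infty\le Cg_j^{-1-k}$ for $k\le5$. For $j\ge1$ it annihilates polynomials of degree at most $\ell$. Taylor's theorem, or a direct bound when $j=0$, gives

$$|A^{(k)}*f|\le Cg_j^{s-k}w\qquad(0\le k\le4).\tag{2}$$

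Since $\Phi_j$ is an approximate identity,

$$\theta(f)=\sum_{j\ge0}\theta_j(f),\qquad\theta_j(f)\triangleq\int(L_j''*f)(M_j''*f),\qquad|\theta_j(f)|\le Cg_j^{2s-4}.\tag{3}$$

One kernel value with a perturbed bandwidth estimates either factor without bias. Draw $h$ uniformly from $(0,g_j)$ and define the *score*

$$S_A(x)=-2g_jA'''(h)\,K\!\left(\frac{x-X}{h}\right).$$

Integrating over $h$, and using $\mathbb P(|X-x|\le g_j)\le Cg_jw(x)$, we obtain

$$\mathbb E[S_A(x)\mid X]=A''(x-X),\qquad\mathbb E S_A(x)^2\le Cg_j^{-5}w(x).\tag{4}$$

Split the sample into two halves of size $\lfloor n/2\rfloor$. Algorithm 1 describes the selector. All of its windows can be drawn in advance.

---

**Algorithm 1** Multilevel Bandwidth Perturbation

**Input:** the sample size $n$, the budget $N\ge n$, and $s,B$.

**Allocation:** let $J$ be the largest integer with $g_J\ge\max\{2(nN)^{-1/(4s+2)},\,n^{-2/(4s+1)}\}$. For $0\le j\le J$, set

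$$k_j=\min\{\lceil g_j^{-2s-1}\rceil,n\},\quad a_j=g_j^{-5}k_j^{-1/2},\quad\Lambda=\sum_{j\le J}a_j,\quad m_j=\left\lceil\frac{Na_j}{4\Lambda k_j}\right\rceil.$$

**Parameter estimation:** at each level $j$, repeat the following $m_j$ times with new random draws.

1. Draw a location $\xi$ from $w$.
2. Average $k_j$ scores $S_{L_j}(\xi)$ to obtain $\bar S_L$, and $k_j$ scores $S_{M_j}(\xi)$ to obtain $\bar S_M$. Each score has its own bandwidth. If $N=n$, each uses a fresh observation. Otherwise, draw the observations with replacement, from the first half for $\bar S_L$ and from the second for $\bar S_M$.
3. Record $T_j=\bar S_L\bar S_M/w(\xi)$.

Average the records within each level and add the averages to obtain $\hat\theta$.

**Output:** the bandwidth (1) at the projection of $\hat\theta$ onto $[\theta_-,\theta_+]$.

---

**Theorem 1** Let $s>2$ and $N\ge n$.

(i) Algorithm 1 uses a nonadaptive design with budget $N$ and has risk at most $Cr_{\rm com}$. When $N=n$, it queries each observation at most once.

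(ii) There is a selector with budget $N$ and i.i.d. windows whose risk is at most $Cr_{\rm ind}$.

*Proof.* Let $U_J$ be the average of $\Phi_J^{(4)}(X_i-X_{i'})$ over $i$ in the first half and $i'$ in the second. Its mean is $\sum_{j\le J}\theta_j$. By (2),

$$\|\Phi_J^{(4)}*f\|_\infty\le C\sum_{j\le J}g_j^{s-4}\le C(1+g_J^{s-17/4}).$$

The Hoeffding decomposition gives $\operatorname{Var}U_J\le Cn^{-1}(1+g_J^{2s-17/2})+Cn^{-2}g_J^{-9}$. Together with (3), this shows that

$$\mathbb E(U_J-\theta)^2\le C(n^{-1}+g_J^{4s-8})\quad\text{whenever }g_J\ge n^{-2/(4s+1)}.\tag{5}$$

(i) We have $\sum_jk_j\le4g_J^{-2s-1}\le N/8$, so the number of evaluations is $\sum_j2k_jm_j\le3N/4$.

Given $\xi$, the two averages are independent. By (2) and (4), each has second moment at most

$$Cw(\xi)\left(g_j^{2s-4}+g_j^{-5}/k_j+g_j^{-5}/n\right)\le Cw(\xi)g_j^{-5}/k_j.$$

The term with $1/n$ accounts for drawing the same observation twice. Hence $\mathbb ET_j^2\le Cg_j^{-10}k_j^{-2}$, and

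$$\mathbb ET_j^2/m_j\le C\Lambda a_j/N.\tag{6}$$

If $N=n$, the records are independent with means $\theta_j$. If $N>n$, they are independent given the sample, and $\hat\theta$ has conditional mean $U_J$. In both cases, (3), (5) and (6) give

$$\mathbb E(\hat\theta-\theta)^2\le C(n^{-1}+g_J^{4s-8}+\Lambda^2/N).$$

Finally,

$$\frac{\Lambda}{\sqrt N}\le\frac{C}{\sqrt N}\sum_{j\le J}g_j^{s-9/2}+\frac{Cg_J^{-5}}{\sqrt{nN}}.$$

Since $N^{-1}\le(nN)^{-1/2}\le g_J^{2s+1}$, the second term is at most $Cg_J^{2s-4}$. The first is at most $Cg_J^{2s-4}$ for $s<9/2$, at most $CN^{-1/2}\log n$ for $s=9/2$, and at most $CN^{-1/2}$ for $s>9/2$. This proves (i).

(ii) Let $J$ be the largest integer with $g_J\ge\max\{N^{-2/(4s+3)},n^{-2/(4s+1)}\}$. Fix $\alpha\in(0,1/2)$ with $\alpha\ne2s-9$. Take probabilities $p_j\asymp g_j^\alpha+(g_J/g_j)^\alpha$ on $\{0,\ldots,J\}$ and the density $q\propto w^{2/3}$. Both $w^2/q$ and $w^2/q^2$ are integrable.

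Give each observation $\lfloor N/n\rfloor$ i.i.d. windows. For each window, draw a level $j$ from $(p_j)$, a location $x$ from $q$, and a bandwidth uniformly from $(0,g_j)$. For an evaluation in the first half and an evaluation in the second, the latter marked by primes, put

$$D=\mathbf 1\{j=j'\}\,\frac{L_j^+(x-x')\,S_{L_j^-}(x)\,S_{M_j}(x')}{p_j^2\,q(x)q(x')}.$$

Let $\hat\theta$ be the average of $D$ over all such pairs. By (4), its conditional mean given the sample is $U_J$, and $\mathbb ED^2\le C\sum_jg_j^{-11}/p_j^2$.

Given the sample, the projection onto one evaluation of the first half is $S_{L_j^-}(x)v_j(x)/(p_jq(x))$. Here $v_j(x)$ averages $(L_j^+*M_j)''(x-X_{i'})$ over the second half. By (2) and (4),

$$\mathbb Ev_j(x)^2\le Cw(x)(g_j^{2s-4}+g_j^{-5}/n).$$

The other projection obeys the same bounds. The conditional Hoeffding decomposition therefore yields

$$\mathbb E(\hat\theta-U_J)^2\le C\sum_{j\le J}\left(\frac{g_j^{2s-9}}{Np_j}+\frac{g_j^{-10}}{nNp_j}+\frac{g_j^{-11}}{N^2p_j^2}\right)\le C\left(\frac{1+g_J^{2s-9-\alpha}}{N}+\frac{g_J^{-10}}{nN}+\frac{g_J^{-11}}{N^2}\right).$$

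Since $N^{-1}\le g_J^{2s+3/2}$ and $n^{-1}\le g_J^{2s+1/2}$, this is at most $C(n^{-1}+g_J^{4s-8})$. Now apply (5). □

## 4 OPTIMAL CONVERGENCE RATES

Neither bound in Theorem 1 can be improved.

**Theorem 2** Let $s>2$ and $N\ge n$. Every selector based on a sequential design with budget $N$ has risk at least $cr_{\rm com}$. If the design is independent, the risk is at least $cr_{\rm ind}$.

Step 2 below follows the posterior-mean method of Acharya et al. (2022). Step 3 chooses the perturbation after the design, as in Acharya et al. (2020). Step 4 is the classical full-sample argument, included for completeness.

*Proof.* The endpoints in the $i$th batch cut the line into at most $2b_i+1$ intervals, which we call *pieces*. There are at most $3N$ pieces in total. We reveal the piece containing $X_i$, which determines the answers almost surely. The *transcript* consists of the seed and the revealed pieces.

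We use the standard inequalities between total variation, Hellinger, Kullback–Leibler and $\chi^2$ divergences. We also use the two-point bound: if two transcript laws have KL divergence at most $C$, every estimator has root mean squared error at least $c$ times the difference of their targets under one of them (Tsybakov 2009, Chapter 2).

*Step 1: a family of densities.* Fix a nonzero $\beta\in C_c^\infty(0,1)$ with $\int\beta=0$. Let $1/g$ be an integer, and put

$$\beta_k(x)=\varepsilon g^s\beta(x/g-k+1),\qquad f_\tau=f_0+\sum_{k\in\mathcal C}\tau_k\beta_k,\qquad\eta=\varepsilon^2g^{2s+1}.$$

Here $\mathcal C$ contains at least half of $\{1,\ldots,1/g\}$, and the $\tau_k$ are independent uniform signs. For a small constant $\varepsilon$, we have $f_\tau\in\mathcal F$ and $f_\tau\ge f_0/2$. Write $P_0$ and $P_\tau$ for the transcript laws, and $\bar P=\mathbb E_\tau P_\tau$.

The part of $\theta(f_\tau)$ that is linear in $\tau$ is symmetric. So with probability at least $1/2$,

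$$\theta(f_\tau)\ge\theta(f_0)+\Delta,\qquad\Delta=\tfrac12\varepsilon^2g^{2s-4}R(\beta'').$$

Suppose that an estimator errs by $\Delta/2$ or more with probability at most $p$ throughout $\mathcal F$. The event $\{\hat\theta\ge\theta(f_0)+\Delta/2\}$ has probability at most $p$ under $P_0$ and at least $(1-p)/2$ under $\bar P$. Thus $\operatorname{TV}(\bar P,P_0)\le1/4$ forces $p\ge1/6$, and

$$\operatorname{TV}(\bar P,P_0)\le1/4\quad\Longrightarrow\quad\operatorname{Risk}(\hat h)\ge cg^{2s-4}.\tag{7}$$

For an interval $I$, put $d_k(I)=\int_I\beta_k\big/(\int_If_0)^{1/2}$. Since $\int\beta_k=0$, this vanishes unless the $k$th cell contains an endpoint of $I$. With the Cauchy–Schwarz inequality, we obtain

$$\#\{k:d_k(I)\ne0\}\le2,\qquad d_k(I)^2\le\int\beta_k^2/f_0\le C\eta.\tag{8}$$

*Step 2: sequential designs.* Let $\mathcal C$ contain all indices, and let $\bar\tau^{(i)}$ be the posterior mean of $\tau$ after $i$ observations. Under the mixture, $X_i$ has conditional density $f_0+\sum_k\bar\tau_k^{(i-1)}\beta_k$ given the earlier transcript. The chain rule, (8) and the martingale property give

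$$\operatorname{KL}(\bar P\|P_0)\le C\eta\sum_{i=1}^n\mathbb E|\bar\tau^{(i-1)}|^2\le Cn\eta\,\mathbb E|\bar\tau^{(n)}|^2.$$

Let $p_\pm$ be the transcript densities given $\tau_k=\pm1$, and let $\tau^k$ be $\tau$ with its $k$th sign reversed. By convexity of KL divergence,

$$\mathbb E(\bar\tau_k^{(n)})^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le2\,\mathbb E_\tau\operatorname{KL}(P_\tau\|P_{\tau^k}).$$

By the chain rule, $\operatorname{KL}(P_\tau\|P_{\tau^k})\le8\,\mathbb E_{P_\tau}\sum_Id_k(I)^2$, where the sum runs over the pieces of all batches. Summing over $k$ and using (8) gives $\mathbb E|\bar\tau^{(n)}|^2\le CN\eta$. Therefore

$$\operatorname{KL}(\bar P\|P_0)\le C\varepsilon^4nNg^{4s+2}.$$

Take $1/g=\lceil(nN)^{1/(4s+2)}\rceil$ and $\varepsilon$ small. Then (7) gives the lower bound $c(nN)^{-(s-2)/(2s+1)}$.

*Step 3: independent designs.* Let $H_i=\mathbb E\sum_Id(I)d(I)^\top$, summing over the pieces of batch $i$, and let $H=\sum_iH_i$. By (8), $\sum_{k,l}|H_{kl}|\le CN\eta$. Hence at least half of the rows have absolute sum at most $2CN\eta g$. Take these rows as $\mathcal C$ and restrict all matrices to $\mathcal C\times\mathcal C$. The Frobenius norm then satisfies

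$$\|H\|_F^2\le CN^2\eta^2g=C\varepsilon^4N^2g^{4s+3}.$$

Let $\tau'$ be an independent copy of $\tau$. If $\|H\|_F\le1/2$, independence of the batches gives

$$1+\chi^2(\bar P\|P_0)=\mathbb E\prod_i(1+\tau^\top H_i\tau')\le\mathbb Ee^{\tau^\top H\tau'}\le\det(\mathrm{Id}-H^2)^{-1/2}\le e^{\|H\|_F^2}.\tag{9}$$

Each factor in the product is nonnegative, being an inner product of likelihood ratios. The second inequality replaces $\tau$, and then $\tau'$, by standard Gaussian vectors, using $\cosh t\le e^{t^2/2}$. With $1/g=\lceil N^{2/(4s+3)}\rceil$ and $\varepsilon$ small, (7) gives $cN^{-(4s-8)/(4s+3)}$.

*Step 4: the full sample.* If every $X_i$ is revealed, (9) holds with $H$ diagonal and $H_{kk}=n\int\beta_k^2/f_0$. Then $\|H\|_F^2\le C\varepsilon^4n^2g^{4s+1}$, which gives $cn^{-(4s-8)/(4s+1)}$. Next choose $\beta$ with $\int f_0''\beta''\ne0$. The two-point bound for $f_0$ and $f_0+n^{-1/2}\beta$ gives $cn^{-1/2}$.

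*Step 5: the case $s=9/2$.* Fix a nonzero $\chi\in C_c^\infty(0,1)$. Put $G_j(x)=2^{-j}\chi(x)\sin(2^jx)$ and $J=\lfloor(\log_2N)/10\rfloor$, and define

$$f_1=f_0+\varepsilon\sum_{j=1}^J2^{-9j/2}G_j',\qquad G=\frac{\varepsilon}{\sqrt N}\sum_{j=1}^J2^{j/2}G_j,\qquad f_2=f_1+G'.$$

We have $N^{-1/2}2^{j/2}\le2^{-9j/2}$ for $j\le J$, and

$$\sum_{j\ge1}2^{-j/2}\min(1,2^j|u|)\le C|u|^{1/2}.$$

It follows that, for small $\varepsilon$, both densities lie in $\mathcal F$ and exceed $f_0/2$. It also follows that $|G(x)-G(y)|^2\le C|x-y|/N$.

Every piece $I$ therefore satisfies $(\int_IG')^2\le C|I\cap[0,1]|/N\le CN^{-1}\int_If_1$. By the chain rule, the two transcript laws have bounded KL divergence.

Now $R(G_j''')\sim2^{4j-1}R(\chi)$. Repeated integration by parts shows that $\int f_0''G_j'''=O(2^{-10j})$, and that $\int G_j'''G_k'''=O(2^{-10\max(j,k)})$ for $j\ne k$. Hence

$$\theta(f_2)-\theta(f_1)\ge2\int f_1''G'''=(1+o(1))\,\varepsilon^2R(\chi)\,J/\sqrt N.$$

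The two-point bound gives $cN^{-1/2}\log n$. □

Table 1 summarizes the rates. The densities used for $s=4$ are smooth, with uniformly bounded and integrable derivatives through order four, so they meet the assumptions of Li et al. (2023). At this smoothness, independent designs need order $n^{19/18}$ evaluations to reach $n^{-4/9}$. In all three classes, order $n^{19/17}$ evaluations are necessary and sufficient for the full-sample rate.

Table 1: Minimax relative errors of bandwidth selection.

| Information | $s=4$, $N=n$ | $s=4$, $N\ge n$ | Root-$n$ at $N=n$ exactly when |
|---|---|---|---|
| Independent design | $n^{-8/19}$ | $N^{-8/19}+n^{-8/17}$ | $s\ge19/4$ |
| Nonadaptive or sequential design | $n^{-4/9}$ | $(nN)^{-2/9}+n^{-8/17}$ | $s>9/2$ |
| Full sample (classical) | $n^{-8/17}$ | $n^{-8/17}$ | $s\ge17/4$ |

## 5 OPTIMAL PERTURBATION DISTRIBUTION

Li et al. (2023) leave the perturbation distribution unspecified. We now optimize the joint law of location and bandwidth for $s>9/2$ and one evaluation per observation. The principle is the duality for optimal designs due to Elfving (1952). For intervals it becomes a transport problem.

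Let $F$ be the distribution function of $f$, and put

$$\rho_f(a,b)=\sqrt{p(1-p)},\qquad p=|F(b)-F(a)|.$$

This is the standard deviation of $\mathbf 1\{a\le X\}-\mathbf 1\{b\le X\}$, so it is a bounded continuous pseudometric. Call $G$ *admissible* if $|G(a)-G(b)|\le\rho_f(a,b)$ for all $a,b$. For an integrable function $\mu$ with $\int\mu=0$, Kantorovich duality (Villani 2009, Theorems 4.1 and 5.10) states that

$$W_f(\mu)\triangleq\min_\gamma\int\rho_f\,d\gamma=\sup_{G\text{ admissible}}\int G\mu.\tag{10}$$

The minimum is over measures on $\mathbb R^2$ with marginals $\mu_+(a)da$ and $\mu_-(b)db$.

Let $\psi_j=\Phi_j^{(4)}*f$ and $V_j(f)=W_f(\psi_j')$.

**Lemma 1** Let $s>9/2$. The limit $V(f)=\lim_jV_j(f)$ exists and is $L^1$-continuous on $\mathcal F$, and $|V_j-V|\le Cg_j^{s-9/2}$. If $s\ge5$, then $V(f)=W_f(f^{(5)})$. If $f$ is everywhere positive, then

$$V(f)=\sup\left\{\int f^{(4)}G':G\in C_c^\infty(\mathbb R)\text{ admissible}\right\}.\tag{11}$$

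*Proof.* An admissible $G$ satisfies $|G(x)-G(y)|\le C|x-y|^{1/2}$. Since $\int M_j'=0$, we get $|M_j'*G|\le Cg_j^{-1/2}$. By (2),

$$\left|\int(\psi_j-\psi_{j-1})'G\right|=\left|\int(L_j^{(4)}*f)(M_j'*G)\right|\le Cg_j^{s-9/2}.\tag{12}$$

This proves uniform convergence at the stated rate. The two forms of (10) give

$$|W_f(\mu)-W_{\tilde f}(\tilde\mu)|\le\|\mu\|_1\|f-\tilde f\|_1^{1/2}+\|\mu-\tilde\mu\|_1.$$

So each $V_j$ is continuous, and so is $V$. For $s\ge5$, the weak derivative $f^{(5)}$ is integrable and $\psi_j'\to f^{(5)}$ in $L^1$.

For (11), it suffices by (12) to show that the supremum in (10) may be restricted to $C_c^\infty$. Write an admissible $G$ as $Q\circ F$. Then $Q$ extends continuously to the circle $\mathbb R/\mathbb Z$, where the constraint is invariant under rotation. Mollifying on the circle, we may assume that $Q$ is smooth.

Then $G'\in L^2(dx/f)$ and $\int G'=0$. Smooth compactly supported functions are dense in this space, and integration is a continuous functional on it. So there is $\tilde G\in C_c^\infty$ such that $e=\tilde G'-G'$ has $\int e^2/f\le\varepsilon^2$. For $I=[a,b]$,

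$$\left|\int_Ie\right|=\left|\int\Big(\mathbf 1_I-\int_If\Big)e\right|\le\varepsilon\rho_f(a,b).$$

Thus $\tilde G/(1+\varepsilon)$ is admissible and $|\int(\tilde G-G)\mu|\le\varepsilon\|\mu\|_1$. □

**Theorem 3** Let $s>9/2$, consider sequential designs with at most one evaluation per observation, and put

$$\kappa(f)=\frac{2V(f)}{5\theta(f)}.$$

(i) There is a two-stage selector, depending only on $s$ and $B$, with

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\left[n\,\mathbb E_f(\hat h/h_{\rm opt}-1)^2-\kappa(f)^2\right]\le0.$$

(ii) Let $f_*\in\mathcal F_s(B')$ be everywhere positive, with $B'<B$. For every sequence of selectors and every $\delta>0$,

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F,\ \|f-f_*\|_1\le\delta}n\,\mathbb E_f(\hat h/h_{\rm opt}-1)^2\ge\kappa(f_*)^2.$$

*Proof.* (i) Fix $f_*\in\mathcal F$ and $\varepsilon\in(0,1/2)$. We first build a selector for the ball $\|f-f_*\|_1\le\delta$ in $\mathcal F$, with $\delta$ chosen below. Take $j_0$ with $g_{j_0}^{s-9/2}\le\varepsilon^2$, and put $\psi=\Phi_{j_0}^{(4)}*f_*$. Expanding the quadratic forms in (3) gives

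$$\theta(f)=\sum_{j\le j_0}\theta_j(f_*)+2\int\psi(f-f_*)+\sum_{j\le j_0}\theta_j(f-f_*)+\sum_{j>j_0}\theta_j(f).\tag{13}$$

The first term is known. We estimate the other three from disjoint fractions $1-\varepsilon$, $\varepsilon/2$ and $\varepsilon/2$ of the sample.

For the second term, let $\gamma$ attain $W_{f_*}(\psi')$, and let $I_{ab}$ be the interval with endpoints $a,b$. The marginal constraints give

$$\psi(x)=\int\operatorname{sgn}(b-a)\mathbf 1\{x\in I_{ab}\}\,d\gamma(a,b).$$

For each observation, draw $(a,b)$ from $(\rho_{f_*}+\sqrt\delta)\gamma/z$, where $z$ is the normalizing constant. Query $I_{ab}$ and record

$$Y=z\operatorname{sgn}(b-a)\,\frac{\mathbf 1\{X\in I_{ab}\}-\int_{I_{ab}}f_*}{\rho_{f_*}(a,b)+\sqrt\delta}.$$

Then $\mathbb E_fY=\int\psi(f-f_*)$. Given $(a,b)$, the numerator has second moment at most $\rho_{f_*}^2+\delta$. Hence

$$\mathbb E_fY^2\le z^2\le\left(V_{j_0}(f_*)+\sqrt\delta\,\|\psi'\|_1\right)^2.$$

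We estimate the second term by twice the average of the $Y$.

For the third term, form records as in Algorithm 1, using fresh observations, a common group size $k$, and the centered scores $S_A-A''*f_*$. Their means are bounded both by $C_{j_0}\delta$ and by $Cw$, where $C_{j_0}$ may depend on $j_0$. If $\delta\le1/k$, each record therefore has second moment at most $C_{j_0}/k^2$. Dividing the observations equally among the levels gives an unbiased estimator with variance at most $C_{j_0}/(k\varepsilon n)$. Choose $k$ so that this is at most $\varepsilon/n$.

For the fourth term, run Algorithm 1 on the last fraction with one evaluation per observation, and keep only the levels $j>j_0$. Here $a_j\le g_j^{s-9/2}$. By (6), the variance is at most $Cg_{j_0}^{s-9/2}/(\varepsilon n)\le C\varepsilon/n$. The squared bias is $O((\varepsilon n)^{-(4s-8)/(2s+1)})=o(1/n)$.

The three estimators are independent. So for small $\delta$, uniformly on the ball,

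$$n\,\mathbb E_f(\hat\theta-\theta)^2\le4V(f_*)^2+C\varepsilon+o(1).$$

Project $\hat\theta$ onto the range of $\theta$ over the ball. Decrease $\delta$ if necessary, and use the continuity of $\theta$ and $V$ together with the mean value theorem in (1). The resulting selector has $n\,\mathbb E_f(\hat h/h_{\rm opt}-1)^2\le\kappa(f)^2+C\varepsilon+o(1)$ uniformly on the ball.

It remains to locate a suitable ball. Cover $\mathcal F$ by finitely many of these balls with their radii halved, and let $\delta_0$ be the smallest halved radius. By compactness, there are finitely many bounded intervals and a number $\zeta>0$ with the following property. Two members of $\mathcal F$ whose probabilities on these intervals agree within $\zeta$ are within $\delta_0$ in $L^1$.

In a first stage, spend $\lfloor\sqrt n\rfloor$ observations equally on these intervals. Choose the member of a finite $\zeta/3$-net of $\mathcal F$ that best fits the observed frequencies in maximum norm. By Hoeffding's inequality, it is within $\delta_0$ of $f$ except with probability $o(1/n)$, uniformly in $f$. In the second stage, apply the selector of a ball whose half contains it. The relative error is bounded, so the exceptional event is negligible. Letting $\varepsilon$ tend to zero sufficiently slowly proves (i).

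(ii) Take $G\in C_c^\infty$ admissible for $f_*$, and put $f_t=f_*+tG'/\sqrt n$ for $|t|\le T$. For large $n$ these densities belong to the stated neighborhood, and $f_t/f_*\to1$ uniformly. One answer for $[a,b]$ carries Fisher information

$$\frac{(G(b)-G(a))^2}{n\,\rho_{f_t}(a,b)^2}\le\frac{1+o(1)}{n}$$

about $t$, uniformly in $a,b,t$. Conditional informations add, so the transcript has information $\mathcal I(t)\le1+o(1)$.

Consider the target $u(t)=\sqrt n\,h_{\rm opt}(f_t)/h_{\rm opt}(f_*)$. Its derivative converges uniformly to $-2\int f_*^{(4)}G'/(5\theta(f_*))$. Under the prior proportional to $\cos^2(\pi t/(2T))$, the van Trees inequality (Gill and Levit 1995) bounds the Bayes mean squared error for $u(t)$ below by

$$\frac{(\mathbb Eu'(t))^2}{\mathbb E\,\mathcal I(t)+\pi^2/T^2}.$$

Also $h_{\rm opt}(f_t)/h_{\rm opt}(f_*)\to1$ uniformly. Let $n\to\infty$, then let $T\to\infty$, and finally maximize over $G$ using (11). □

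For $s\ge5$, the constant corresponds to a simple design. Transport the positive part of $f^{(5)}$ to its negative part at minimal cost $\rho_f$. Sample a matched pair $(a,b)$ from the plan, weighted by its cost, and evaluate the kernel at $x=(a+b)/2$ with $h=|b-a|/2$. The selector in part (i) applies this rule to a smoothed pilot density. The full-sample constant of Fan and Marron (1992) has the same form as $\kappa(f)$, with the standard deviation of $f^{(4)}(X)$ in place of $V(f)$.

## 6 CONCLUSION

We have determined the minimax rate of bandwidth selection from batched evaluations of the rectangle kernel, for every budget $N\ge n$ and every class $\mathcal F_s(B)$ with $s>2$ and $B$ sufficiently large. With four derivatives and one evaluation per observation, the limit is $n^{-4/9}$, and independent perturbations cannot reach it. At this cost, root-$n$ accuracy is possible exactly when $s>9/2$, and its best constant at positive densities is a transport cost.

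The lower bounds concern this form of access to the data, and they are not bounds on running time. An exact Gaussian kernel value reveals $|x-X_i|$, and repeated adaptive queries to one observation locate it by bisection. Both lie outside the model. Our results are asymptotic, and we have run no simulations. Unknown smoothness and multivariate densities remain for future study.

## REFERENCES

Acharya, J., C. L. Canonne, Y. Liu, Z. Sun, and H. Tyagi. 2022. "Interactive Inference Under Information Constraints". *IEEE Transactions on Information Theory* 68(1):502–516.

Acharya, J., C. L. Canonne, and H. Tyagi. 2020. "Inference Under Information Constraints I: Lower Bounds from Chi-Square Contraction". *IEEE Transactions on Information Theory* 66(12):7835–7855.

Bickel, P. J., and Y. Ritov. 1988. "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates". *Sankhyā, Series A* 50(3):381–393.

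Butucea, C., A. Rohde, and L. Steinberger. 2023. "Interactive Versus Noninteractive Locally Differentially Private Estimation: Two Elbows for the Quadratic Functional". *The Annals of Statistics* 51(2):464–486.

Elfving, G. 1952. "Optimum Allocation in Linear Regression Theory". *The Annals of Mathematical Statistics* 23(2):255–262.

Fan, J., and J. S. Marron. 1992. "Best Possible Constant for Bandwidth Selection". *The Annals of Statistics* 20(4):2057–2070.

Giles, M. B. 2008. "Multilevel Monte Carlo Path Simulation". *Operations Research* 56(3):607–617.

Gill, R. D., and B. Y. Levit. 1995. "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound". *Bernoulli* 1(1–2):59–79.

Hall, P., and J. S. Marron. 1987. "Estimation of Integrated Squared Density Derivatives". *Statistics & Probability Letters* 6(2):109–115.

Hall, P., and J. S. Marron. 1991. "Lower Bounds for Bandwidth Selection in Density Estimation". *Probability Theory and Related Fields* 90(2):149–173.

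Lau, I., and J. Scarlett. 2026. "Non-Adaptive 1-Bit Mean Estimation: Minimax Rates and the Sample-Interval Tradeoff". arXiv:2609.08564.

Li, H., L. Wang, Y. Peng, and D. Wang. 2023. "Efficient Bandwidth Selection for Kernel Density Estimation". In *Proceedings of the 2023 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Rychkov, V. S. 1999. "On Restrictions and Extensions of the Besov and Triebel–Lizorkin Spaces with Respect to Lipschitz Domains". *Journal of the London Mathematical Society* 60(1):237–257.

Szabó, B., L. Vuursteen, and H. van Zanten. 2023. "Optimal High-Dimensional and Nonparametric Distributed Testing Under Communication Constraints". *The Annals of Statistics* 51(3):909–934.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. New York: Springer.

Villani, C. 2009. *Optimal Transport: Old and New*. Berlin: Springer.
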